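# Survivors Fix the Rank: Sharp Covariance Lower Bounds for Concordance Effects under Independent Right-Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concordance effects in factorial survival designs are tested with an ANOVA-type statistic, because it has been unclear whether the rank of their estimated covariance matrix converges. We prove that it does whenever every group has a positive probability of being at risk at the time horizon, with arbitrary ties. The Wald-type test is then asymptotically exact. Without this condition, we construct an uncensored two-way design in which it rejects a true hypothesis of no main effect with probability tending to one. We also determine how far the ANOVA-type test can be improved in balanced one-way layouts with $d\ge3$ groups and no ties before the horizon. If follow-up is complete with probability at least $g$ in each group, its worst-case Pitman efficiency relative to the Wald-type test is exactly $4g/\{3d(d-1)\}$ in the limit of small levels. At fixed level and power, it is asymptotic to $4\sqrt5\,g/(3d^2)$ as $d\to\infty$. The main tools are two lower bounds for the covariance matrix with best possible constants.

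## 1 Motivation and Introduction

Unweighted relative effects describe main and interaction effects without a model for the underlying distributions. Brunner et al. (2017) developed inference for them in general factorial designs. Dobler and Pauly (2018) extended it to right-censored data, where the parameters are called *concordance effects*.

Both papers set the Wald-type statistic aside. The covariance matrix of the estimated effects is singular, and the usual $\chi^2$-theory requires the rank of its estimator to converge (Andrews, 1987). Brunner et al. state this convergence as an assumption that is difficult to justify, and Dobler and Pauly leave it open. Both use an ANOVA-type statistic instead, as do Emura et al. (2023) under dependent censoring. Wald-type procedures for factorial survival designs have since been developed for other parameters, such as cumulative hazards and medians (Ditzhaus et al., 2020a,b).

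This raises two questions: when is the Wald-type statistic valid, and how much is lost by avoiding it? Both depend on how small the variance of a contrast can be. For two continuous, uncensored samples, sharp variance bounds go back to van Dantzig (1951) and Birnbaum and Klose (1957); see Phaibulpanich (2026) for a recent bound for ordinal data. The upper bound extends easily to several samples. The lower bound does not, since the pairwise comparisons within a contrast can cancel. We know of no earlier sharp lower bound for several samples, even without censoring.

We obtain three results.

1. If each group has a positive probability of being at risk at the horizon, the covariance matrix has an explicit lower bound and an explicit kernel. This settles the rank question.
2. For the balanced one-way layout without ties before the horizon, a several-sample Birnbaum–Klose inequality yields the worst-case efficiency of the ANOVA-type test, in the spirit of Hodges and Lehmann (1956). It is of order $d^{-2}$.
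3. Without survivors at the horizon, the Wald-type statistic can diverge under a standard null hypothesis. Dufour et al. (2013) discovered such divergence for polynomial restrictions. We show that their mechanism occurs for linear hypotheses about rank effects.

Section 2 introduces the model and the first lower bound, which is applied to the Wald-type statistic in Section 3. Section 4 contains the second lower bound and the efficiency results. Two examples follow in Section 5, and Section 6 discusses the scope of the findings. The Appendix contains the proofs.

## 2 The set-up

Consider mutually independent survival and censoring times
$$T_{ik}\sim S_i,\qquad C_{ik}\sim G_i\qquad(i=1,\dots,d,\ k=1,\dots,n_i)$$
with possibly discontinuous survival functions on $(0,\infty)$. We observe $T_{ik}\wedge C_{ik}$ and $1\{T_{ik}\le C_{ik}\}$. The total sample size $N$ tends to infinity, and $n_i/N\to\lambda_i\in(0,1)$.

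Fix a horizon $\tau$ and replace every survival time by its minimum with $\tau$. From now on, $T_i$ denotes such a truncated time and $F_i=1-S_i$ its distribution function. A superscript $\pm$ denotes the average of the left- and right-continuous versions of a function. The concordance effects are
$$p_i=\frac1d\sum_{j=1}^d\int F_j^\pm\,\mathrm dF_i,\qquad \mathbf p=(p_1,\dots,p_d)'.$$
Put $s_i=P(T_i=\tau)$, $m=\sum_is_i$ and $\bar s=m/d$. Except in Section 5.1, we assume that
$$s_i>0\quad\text{and}\quad G_i(\tau-)\ge g>0\qquad(i=1,\dots,d).\tag{1}$$
Dobler and Pauly (2018) also assume positive survival at $\tau$. The second part of (1) is the standard condition for the Kaplan–Meier limit theorem on which their proofs rest.

The estimator $\hat{\mathbf p}$ replaces each $S_i$ by its Kaplan–Meier estimator, with the remaining mass placed at $\tau$. By Theorem 1 of Dobler and Pauly (2018), $\sqrt N(\hat{\mathbf p}-\mathbf p)\to N(\mathbf 0,\mathbf V)$ in distribution. Collecting the terms of their limit by group gives
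$$\mathbf a'\mathbf V\mathbf a=\frac1{d^2}\sum_{i=1}^d\frac1{\lambda_i}\iint\Gamma_i^{\pm\pm}\,\mathrm d\Psi_i\,\mathrm d\Psi_i,\qquad \Psi_i=\sum_{j=1}^d(a_i-a_j)F_j,\tag{2}$$
for $\mathbf a\in\mathbb R^d$. Here, with $\Lambda_i$ the cumulative hazard function,
$$\Gamma_i(x,y)=S_i(x)S_i(y)\int_{[0,x\wedge y]}\frac{\mathrm d\Lambda_i(u)}{S_i(u)G_i(u-)}\qquad(x,y<\tau),$$
and $\Gamma_i=0$ if one argument equals $\tau$. By their Lemma 2, the Greenwood plug-in estimator $\hat{\mathbf V}_N$ is consistent for $\mathbf V$.

Censoring can be separated from the rest of the problem. Write $\psi_i=\Psi_i^\pm$ and define the symmetric matrix $\mathbf Q$ by
$$\mathbf a'\mathbf Q\mathbf a=\sum_{i=1}^d\operatorname{Var}\psi_i(T_i).$$
Below, $\preceq$ is the Loewner order, and $\lambda_*$ and $\lambda^*$ are the smallest and largest $\lambda_i$.

**Lemma 1.** *Under (1),*
$$\frac{\mathbf Q}{d^2\lambda^*}\preceq\mathbf V\preceq\frac{\mathbf Q}{d^2g\lambda_*}.$$

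Our first lower bound involves the distributions only through the $s_i$. Let $s_*=\min_is_i$, $a_\circ=\sum_is_ia_i/m$ and $\bar a=\sum_ia_i/d$. Let $\mathcal A=\{i:s_i<1\}$ be the set of groups in which deaths before $\tau$ are possible.

**Theorem 1.** *Assume (1).*

*a) For all $\mathbf a\in\mathbb R^d$,*
$$\mathbf a'\mathbf V\mathbf a\ \ge\ \frac{s_*\bar s^2}{4\lambda^*}\,\min_{b\in\mathbb R}\Big\{\sum_{i=1}^d(1-s_i)(a_i-b)^2+\frac m2(a_\circ-b)^2\Big\}.\tag{3}$$
*No constant larger than $1/4$ is valid for all $d$, even among balanced designs in which all $s_i$ equal a prescribed $s\in(0,1)$.*

*b) The kernel of $\mathbf V$ is $\{\mathbf a:a_i=\bar a\text{ for all }i\in\mathcal A\}$. In particular, $\operatorname{rank}\mathbf V=\min(|\mathcal A|,d-1)$.*

## 3 Choice of Test Statistic

Let $\mathbf C$ be a contrast matrix, so that $\mathbf C\mathbf 1=\mathbf 0$, and let $\mathbf T=\mathbf C'(\mathbf C\mathbf C')^+\mathbf C$. The ANOVA-type and Wald-type statistics for $H_0^p(\mathbf C):\mathbf C\mathbf p=\mathbf 0$ are
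$$F_N=\frac{N\,\hat{\mathbf p}'\mathbf T\hat{\mathbf p}}{\operatorname{tr}(\mathbf T\hat{\mathbf V}_N)},\qquad W_N=N\,\hat{\mathbf p}'\mathbf C'(\mathbf C\hat{\mathbf V}_N\mathbf C')^+\mathbf C\hat{\mathbf p}.$$
Dobler and Pauly (2018, Theorem 3) show that a wild bootstrap consistently estimates the limiting null distribution of $F_N$ if $\operatorname{tr}(\mathbf T\mathbf V)>0$. We call the resulting test the ANOVA-type test.

Since Theorem 1 allows ties, it also applies to the Kaplan–Meier distributions. It therefore determines the rank of $\hat{\mathbf V}_N$ in finite samples. For instance, each of the six groups in the colon cancer analysis of Dobler and Pauly has deaths before $\tau$ and patients at risk at $\tau$, so the rank is exactly five.

**Corollary 1.** *Assume (1) and $\operatorname{tr}(\mathbf T\mathbf V)>0$. Let $f$ and $\hat f$ be the ranks of $\mathbf C\mathbf V\mathbf C'$ and $\mathbf C\hat{\mathbf V}_N\mathbf C'$. Then $P(\hat f=f)\to1$ and*
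$$N(\hat{\mathbf p}-\mathbf p)'\mathbf C'(\mathbf C\hat{\mathbf V}_N\mathbf C')^+\mathbf C(\hat{\mathbf p}-\mathbf p)\xrightarrow{\ d\ }\chi^2_f.$$
*The Wald-type test $1\{W_N>\chi^2_{\hat f,1-\alpha}\}$ is asymptotically exact and consistent. If $|\mathcal A|\ge d-1$, then $f=\operatorname{rank}\mathbf C$.*

## 4 Efficiency in the One-Way Layout

We now compare the two tests for the hypothesis $p_1=\dots=p_d$, under which all effects equal $1/2$. The bound (3) deteriorates when few subjects survive. Under this hypothesis, there is a bound that does not.

**Theorem 2.** *Assume (1), $d\ge3$, $p_1=\dots=p_d$ and $\bar s\le2/3$. Let all $F_i$ be continuous on $[0,\tau)$. Then, for every $\mathbf a\perp\mathbf 1$,*
$$\mathbf a'\mathbf Q\mathbf a\ge\frac13\|\mathbf a\|^2,\qquad\text{and hence}\qquad\mathbf a'\mathbf V\mathbf a\ge\frac{\|\mathbf a\|^2}{3d^2\lambda^*}.$$
*The constant $1/3$ is best possible for every $d\ge3$.*

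For two continuous distributions with equal effects, the corresponding inequality is $\operatorname{Var}F_2(T_1)+\operatorname{Var}F_1(T_2)\ge1/6$. That case follows from Birnbaum and Klose (1957).

Let $\mathcal M_d(g)$ be the class of balanced models with equal effects, $0<s_i<1$, $G_i(\tau-)\ge g$ and all $F_i$ continuous on $[0,\tau)$. There is no restriction on $\bar s$. Around such a model, consider the local alternatives
$$\mathrm d\Lambda_{i,N}=(1+h_i/\sqrt N)\,\mathrm d\Lambda_i\quad\text{on }[0,\tau),\tag{4}$$
with bounded measurable functions $h_i$. Let $z_\gamma=\Phi^{-1}(\gamma)$ denote the standard normal quantile.

**Lemma 2.** *Under (4), $\sqrt N(\hat{\mathbf p}-\frac12\mathbf 1)\to N(\boldsymbol\mu,\mathbf V)$ in distribution, where $\boldsymbol\mu$ is linear in $(h_1,\dots,h_d)$. Every $\boldsymbol\mu\perp\mathbf 1$ occurs. Any test that has asymptotic level $\alpha$ along all sequences (4) with $\boldsymbol\mu=\mathbf 0$ has asymptotic power at most*
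$$\Phi\big((\boldsymbol\mu'\mathbf V^+\boldsymbol\mu)^{1/2}-z_{1-\alpha}\big).\tag{5}$$

Fix $\boldsymbol\mu\ne\mathbf 0$ and $0<\alpha<\beta<1$. Let $\nu_F$ and $\nu_W$ be the smallest $\nu$ for which the ANOVA-type and Wald-type tests, respectively, have asymptotic power $\beta$ at the shift $\sqrt\nu\,\boldsymbol\mu$. Define $\nu_*$ in the same way from the bound (5). These numbers are proportional to the required sample sizes. The Pitman efficiency of the ANOVA-type test relative to the Wald-type test is therefore
$$\operatorname{eff}_{\alpha,\beta}=\nu_W/\nu_F.$$

**Theorem 3.** *Let $d\ge3$ and $0<g\le1$. Infima and suprema are taken over all models in $\mathcal M_d(g)$ and all non-zero $\boldsymbol\mu\perp\mathbf 1$.*

*a) For every $\beta\in(0,1)$,*
$$\inf\ \lim_{\alpha\downarrow0}\operatorname{eff}_{\alpha,\beta}=\frac{4g}{3d(d-1)}.$$
*Moreover, $\nu_W/\nu_*\to1$ as $\alpha\downarrow0$, for every model and every $\boldsymbol\mu$.*

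*b) For fixed $0<\alpha<\beta<1$,*
$$\lim_{d\to\infty}d^2\inf\operatorname{eff}_{\alpha,\beta}=\frac{4\sqrt5}{3}\,g,\qquad\limsup_{d\to\infty}\ \sup\operatorname{eff}_{\alpha,\beta}\le\frac4g.$$

By part a), at small levels the ANOVA-type test can require up to $3d(d-1)/(4g)$ times as many patients as the Wald-type test. No test covered by Lemma 2 gains a larger factor. For six groups the factor is $22.5/g$. By part b), a loss of order $d^2$ persists at conventional levels, whereas the possible loss from using the Wald-type test stays bounded.

## 5 Examples

### 5.1 Behaviour under null hypotheses

The first part of (1) cannot be dropped from Corollary 1.

**Theorem 4.** *For some $b$, there is a balanced $5\times b$ design with fixed, continuous, uncensored distributions on $(0,\tau)$ that has the following properties. The hypothesis of no main effect of the first factor is true, and $\operatorname{tr}(\mathbf T\mathbf V)>0$. With $n$ observations per cell,*
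$$P(W_N\ge144\,n)\to1.$$

The Wald-type test thus has asymptotic type I error one. The example lies within the model of Brunner et al. (2017), so their rank assumption is not automatic. Their ANOVA-type test with estimated eigenvalues remains asymptotically exact here, by their Theorem 4.2.

### 5.2 Behaviour under local alternatives

The constant in Theorem 2 and both infima in Theorem 3 are approached by groups with a common median and different dispersions. Rescale time so that $\tau>d+1$, and put $c=d/2+1$.

- In groups 1 and 2, $T_i-c$ is uniform on $[-1,1]$, and follow-up is complete.
- In group $i\ge3$, $T_i-c$ is uniform on $\{t:(i-1)/2<|t|\le i/2\}$. A subject is censored at time $1/2$ with probability $1-g$ and is otherwise followed until $\tau$.

Now replace each $F_i$ by its mixture with a point mass at $\tau$ of weight $\varepsilon\in(0,1)$. By symmetry, all pairwise effects equal $1/2$, so the model belongs to $\mathcal M_d(g)$.

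The matrix $\mathbf V$ is a polynomial in $\varepsilon$. At $\varepsilon=0$ and for $i\ge3$, the variable $\psi_i(T_i)$ takes two equally likely values that differ by $\sum_{j<i}(a_i-a_j)$. For $i=1,2$, its variance is $(a_2-a_1)^2/12$. Hence
$$\lim_{\varepsilon\downarrow0}d\,\mathbf a'\mathbf V\mathbf a=\frac16(a_2-a_1)^2+\frac1{4g}\sum_{i=3}^d\Big(\sum_{j<i}(a_i-a_j)\Big)^2.$$
These are the orthogonal Helmert contrasts. The non-zero eigenvalues of $d\mathbf V$ therefore converge to
$$\frac13\qquad\text{and}\qquad\frac{i(i-1)}{4g},\quad i=3,\dots,d.\tag{6}$$
The difference between the first two groups is estimated precisely, but the critical value of the ANOVA-type test is driven by the other groups.

## 6 Discussion

When every group can be at risk at the horizon, the rank of the covariance matrix is no obstacle to Wald-type inference for concordance effects. This holds for all contrasts of positive variance, with unequal sample sizes, unequal censoring and ties. Theorem 4 shows that the earlier caution is justified without that condition, although the design constructed there is artificial.

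The results are asymptotic and pointwise in the model. In Theorem 3b), the number of groups grows after the limit in $N$ has been taken. Wald-type tests can be very liberal in small samples (Brunner et al., 2017), and we make no claim about that regime. The efficiency results concern balanced one-way layouts without ties before $\tau$. The corresponding constants for main and interaction effects remain open.

## Appendix

## A Proofs

### Proof of Lemma 1

By Fubini's theorem,
$$\iint\Gamma_i^{\pm\pm}\,\mathrm d\Psi_i\,\mathrm d\Psi_i=\int_{[0,\tau)}\Big(\int(S_i1_{[u,\tau]})^\pm\,\mathrm d\Psi_i\Big)^2\frac{\mathrm d\Lambda_i(u)}{S_i(u)G_i(u-)}.$$
Without censoring, $\Gamma_i(x,y)=F_i(x\wedge y)-F_i(x)F_i(y)$, and the left-hand side equals $\operatorname{Var}\psi_i(T_i)$. Censoring multiplies the non-negative integrand by a factor in $[1,1/g]$. The claim now follows from (2). ∎

### Proof of Theorem 1

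Denote the minimum in (3) by $\mathcal E(\mathbf a)$, and put $\phi_i(x)=\psi_i(\tau)-\psi_i(x)$. Since $\phi_i(\tau)=0$, the Cauchy–Schwarz inequality gives $(E\phi_i(T_i))^2\le(1-s_i)E\phi_i(T_i)^2$. Thus $\operatorname{Var}\psi_i(T_i)\ge s_*E\phi_i(T_i)^2$. By Lemma 1, inequality (3) follows once we show that
$$\sum_iE\phi_i(T_i)^2\ge\frac{m^2}4\,\mathcal E(\mathbf a).\tag{7}$$

It suffices to prove (7) for finitely supported distributions. Indeed, round all times below $\tau$ down to successively finer grids. This leaves the $s_i$ unchanged, and the sign of the difference of any two given times is eventually preserved. The left-hand side of (7) then converges by dominated convergence.

We use the updating formula for sums of squares, a discrete relative of the variance identity of Efron and Johnstone (1990). For a weight vector $\boldsymbol\omega$, let $\operatorname{SS}(\boldsymbol\omega)=\min_b\sum_j\omega_j(a_j-b)^2$. Fix a support point $x<\tau$, and put
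$$\omega_j=\tfrac12s_j+P(x<T_j<\tau),\qquad\pi_j=P(T_j=x).$$
Let $\Omega\ge m/2$ and $\Pi>0$ be the sums of these weights. Let $b$ and $c$ be the corresponding weighted means of the $a_j$. Since $F_j^\pm(\tau)-F_j^\pm(x)=\omega_j+\pi_j/2$, we have
$$\phi_i(x)=\Omega(a_i-b)+\tfrac12\Pi(a_i-c)=(\Omega+\tfrac12\Pi)(a_i-c)+\Omega(c-b).$$
Consequently,
$$\begin{aligned}\sum_i\pi_i\phi_i(x)^2&=(\Omega+\tfrac12\Pi)^2\operatorname{SS}(\boldsymbol\pi)+\Omega^2\Pi(c-b)^2\\&\ge\frac{m^2}4\Big\{\operatorname{SS}(\boldsymbol\pi)+\frac{\Omega\Pi}{\Omega+\Pi}(c-b)^2\Big\}\\&=\frac{m^2}4\{\operatorname{SS}(\boldsymbol\omega+\boldsymbol\pi)-\operatorname{SS}(\boldsymbol\omega)\}.\end{aligned}$$
When we sum over $x$, the differences telescope to $\operatorname{SS}(\mathbf 1-\mathbf s/2)-\operatorname{SS}(\mathbf s/2)=\mathcal E(\mathbf a)$, where $\mathbf s=(s_1,\dots,s_d)'$. This proves (7).

For sharpness, take a balanced design with complete follow-up and all $s_i=s$. Let the deaths in groups 1 and 2 occur at one common time, and all other deaths earlier. For $\mathbf a=(1,-1,0,\dots,0)'$, we have $\psi_1=-\psi_2=\sum_jF_j^\pm$ and $\psi_i=0$ for $i\ge3$. Hence
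$$\mathbf a'\mathbf V\mathbf a=\frac2d\,s(1-s)\Big(\frac{ds}2+1-s\Big)^2,\qquad\mathcal E(\mathbf a)=2(1-s).$$
The ratio of the two sides of (3) is $\{1+2(1-s)/(ds)\}^2$, which tends to one as $d\to\infty$.

For b), let $\mathbf V\mathbf a=\mathbf 0$. By (3), there is a number $b$ with $a_i=b$ on $\mathcal A$ and $\sum_is_i(a_i-b)=0$. Since $s_i=1$ outside $\mathcal A$, it follows that $b=\bar a$.

Conversely, let $a_i=\bar a$ on $\mathcal A$. Subtracting a constant from $\mathbf a$ does not change the $\psi_i$, so assume $\bar a=0$. All groups outside $\mathcal A$ have the same distribution, whence $\sum_ja_jF_j=0$. Thus $\psi_i=0$ for $i\in\mathcal A$, while $T_i$ is constant for $i\notin\mathcal A$. Therefore $\mathbf a'\mathbf Q\mathbf a=0$, and Lemma 1 gives $\mathbf V\mathbf a=\mathbf 0$. ∎

### Proof of Corollary 1

Let $Y_i$ be the number at risk in group $i$. With probability tending to one, all $Y_i(\tau)$ are positive and the groups with an observed death before $\tau$ are exactly those in $\mathcal A$.

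On this event, $\hat{\mathbf V}_N$ is given by (2) with $\hat S_i$, $n_i/N$ and $Y_i(u)/\{n_i\hat S_i(u-)\}$ in place of $S_i$, $\lambda_i$ and $G_i(u-)$. The last ratio and $\hat S_i(\tau-)$ both lie in $[1/n_i,1]$. The proofs of Lemma 1 and Theorem 1b) thus apply to $\hat{\mathbf V}_N$ and give $\ker\hat{\mathbf V}_N=\ker\mathbf V$. Since $\ker(\mathbf C\mathbf V\mathbf C')=\{\mathbf v:\mathbf C'\mathbf v\in\ker\mathbf V\}$, and likewise for the estimator, we obtain $\hat f=f$.

The Moore–Penrose inverse is continuous on matrices of fixed rank. Slutsky's lemma now gives the $\chi^2_f$ limit.

The vector $\mathbf p-\frac12\mathbf 1$ sums to zero and is constant outside $\mathcal A$. By Theorem 1b), it lies in the range of $\mathbf V$. Hence $\mathbf C\mathbf p$ lies in the range of $\mathbf C\mathbf V\mathbf C'$, and $W_N/N$ has a positive limit whenever $\mathbf C\mathbf p\ne\mathbf 0$. Finally, if $|\mathcal A|\ge d-1$, then $\ker\mathbf V$ is spanned by $\mathbf 1$, so $f=\operatorname{rank}\mathbf C$. ∎

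### Proof of Theorem 2

*Step 1: passage to the rank scale.* This step does not use $\bar s\le2/3$. Put
$$R_i=\sum_jF_j^\pm(T_i)-\frac d2,\qquad\ell=\frac m2,\qquad t_1=\frac d2-m,\qquad t_0=t_1+\ell.$$
Equality of the effects means that $ER_i=0$. By continuity, the laws of the $R_i$ add up to Lebesgue measure on $[-d/2,t_1]$ plus an atom of mass $m$ at $t_0$.

Let $\mathbf a\perp\mathbf 1$ with $\|\mathbf a\|=1$. Define the Lipschitz function $A(t)=\sum_ja_jP(R_j\le t)$ on $[-d/2,t_1]$, and set $A(t_0)=A(t_1)/2$. Then $A(-d/2)=0$ and $A(t_1)=-\sum_ja_js_j$. Almost surely,
$$\psi_i(T_i)=a_iR_i-A(R_i)+a_id/2.$$
Integration by parts gives
$$\sum_ia_iE\{R_iA(R_i)\}=\int_{-d/2}^{t_1}tA(t)A'(t)\,\mathrm dt-\tfrac12t_0A(t_1)^2=-\tfrac12D^2,$$
where
$$D^2=\int_{-d/2}^{t_1}A(t)^2\,\mathrm dt+\ell A(t_1)^2.$$
Expanding $\operatorname{Var}\psi_i(T_i)$ and dropping the terms $\operatorname{Var}A(R_i)$, we obtain
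$$\mathbf a'\mathbf Q\mathbf a\ge\sum_ia_i^2ER_i^2+D^2.\tag{8}$$

*Step 2: comparison with a parabola.* Let $r=\min(t_0,1)$ and $\eta(t)=\{(t-r+2)(r-t)\}_+$. Note that $\eta(t_0)=0$. From $ER_i=0$ we get
$$ER_i^2\ge r(2-r)-E\eta(R_i).\tag{9}$$
Put $u=\max_ia_i>0$ and $v=\min_ia_i<0$, so that $a_i^2\le(u+v)a_i-uv$. Define
$$I=\int_{-\infty}^{t_1}\eta(t)\,\mathrm dt,\qquad J=\int_{-\infty}^{t_1}\eta'(t)^2\,\mathrm dt+\frac{\eta(t_1)^2}\ell.$$
Then $\sum_iE\eta(R_i)\le I$. Integration by parts and the Cauchy–Schwarz inequality give
$$\Big|\sum_ia_iE\eta(R_i)\Big|=\Big|\eta(t_1)A(t_1)-\int_{-d/2}^{t_1}\eta'A\,\mathrm dt\Big|\le D\sqrt J.$$
Let $\theta=(u+v)^2$. Since $u^2+v^2\le1$, we have $0<-2uv\le1-\theta$. It follows that
$$\sum_ia_i^2E\eta(R_i)\le D\sqrt{\theta J}+(1-\theta)\frac I2\le D^2+\theta\frac J4+(1-\theta)\frac I2.$$
Together with (8) and (9), this yields
$$\mathbf a'\mathbf Q\mathbf a\ge r(2-r)-\theta\frac J4-(1-\theta)\frac I2.\tag{10}$$

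*Step 3: evaluation.* The assumption $\bar s\le2/3$ gives $t_0\ge d/6$ and $\ell\le d/3$. Put $k=(r-t_1)_+\le\ell$ and $x=1-r$. If $x>0$, then $d\le5$ and $k=\ell=d/2-1+x<2$.

If $k>2$, we therefore have $r=1$ and $I=J=0$, so (10) gives the claim. If $k\le2$, direct integration and $\eta(t_1)^2/\ell\le k(2-k)^2$ give
$$I=\frac43-k^2+\frac{k^3}3,\qquad J\le\frac83-\frac{k^3}3.$$
Thus (10) implies
$$\mathbf a'\mathbf Q\mathbf a\ge\frac13-x^2+H,\qquad H=(1-\theta)\Big(\frac{k^2}2-\frac{k^3}6\Big)+\theta\,\frac{k^3}{12}\ \ge\ \frac{k^3}{12}.$$
It remains to check that $H\ge x^2$ when $x>0$.

- If $d\in\{4,5\}$, then $x\le1/3$ and $k\ge1+x\ge4x$. Hence $H\ge k^2/12\ge x^2$.
- If $d=3$, then $x\le1/2$ and $2x\le k\le1$. Here $\theta$ is the square of the median coordinate of $\mathbf a$. The other two coordinates have absolute values at least $\sqrt\theta$ and $2\sqrt\theta$, so $\theta\le1/6$. Hence $H\ge\frac56\cdot\frac{k^2}3\ge x^2$.

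The bound for $\mathbf V$ follows from Lemma 1. Sharpness follows from (6) with $g=1$. ∎

### Proof of Lemma 2

Let $M_i$ be the counting process martingale of group $i$ under the null model. For $\mathbf h=(h_1,\dots,h_d)$, put
$$\Delta_N(\mathbf h)=\frac1{\sqrt N}\sum_i\int_{[0,\tau)}h_i\,\mathrm dM_i,\qquad\|\mathbf h\|_\circ^2=\sum_i\lambda_i\int_{[0,\tau)}h_i^2G_{i-}\,\mathrm dF_i.$$
A Taylor expansion shows that the log-likelihood ratio of (4) equals $\Delta_N(\mathbf h)-\frac12\|\mathbf h\|_\circ^2+o_p(1)$, and $\Delta_N(\mathbf h)\to N(0,\|\mathbf h\|_\circ^2)$ in distribution.

The standard Kaplan–Meier expansion (Andersen et al., 1993, Section IV.3) states that
$$\hat S_i(t)-S_i(t)=-\frac{S_i(t)}{n_i}\int_0^t\frac{\mathrm dM_i}{S_iG_{i-}}+o_p(N^{-1/2})$$
uniformly in $t<\tau$. By the delta method, $\sqrt N(\hat p_j-\frac12)=\Delta_N(\boldsymbol\gamma_j)+o_p(1)$ for bounded functions $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_d$ whose Gram matrix is $\mathbf V$. Le Cam's third lemma gives the asserted limit, with $\mu_j=\langle\boldsymbol\gamma_j,\mathbf h\rangle_\circ$. Every $\boldsymbol\mu\perp\mathbf 1$ occurs because $\mathbf V$ has rank $d-1$.

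Put $\mathbf h^*=\sum_j(\mathbf V^+\boldsymbol\mu)_j\boldsymbol\gamma_j$. Then $\mathbf h-\mathbf h^*$ has shift zero and $\|\mathbf h^*\|_\circ^2=\boldsymbol\mu'\mathbf V^+\boldsymbol\mu$. The Neyman–Pearson lemma, applied to $\mathbf h-\mathbf h^*$ against $\mathbf h$, gives (5). ∎

### Proof of Theorem 3

Let $\kappa_-$, $\kappa_+$ and $\rho$ be the minimum, maximum and root mean square of the $d-1$ non-zero eigenvalues of $\boldsymbol\Sigma=d\mathbf V$. By Lemma 1, $\mathbf Q\preceq\boldsymbol\Sigma\preceq\mathbf Q/g$. We keep the notation of Step 1 in the proof of Theorem 2.

*Step 1: the ratio $\kappa_-/\kappa_+$.* Put $\sigma_{ij}^2=\operatorname{Var}F_j^\pm(T_i)$. For $i\ne j$, the Hoeffding decomposition of $\frac12\operatorname{sign}(T_i-T_j)$ gives the van Dantzig-type bound $\sigma_{ij}^2+\sigma_{ji}^2\le(1-s_is_j)/4$. By the Cauchy–Schwarz inequality,
$$\mathbf a'\mathbf Q\mathbf a\le(d-1)\sum_{i<j}(a_i-a_j)^2(\sigma_{ij}^2+\sigma_{ji}^2).$$
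Therefore
$$\kappa_+\le\frac{d(d-1)}{4g}(1-s_*^2).\tag{11}$$

Suppose that $\bar s>1/2$, so that $t_1<0<t_0$. From $0=ER_i\le t_1+s_i\ell$ we get $s_*\ge(2\bar s-1)/\bar s$. Hence
$$1-s_*^2\le\frac{(1-\bar s)(3\bar s-1)}{\bar s^2}\le\frac94(1-\bar s).\tag{12}$$
Also $(R_i-t_1)(R_i-t_0)\ge0$, so $ER_i^2\ge-t_0t_1$. By (8),
$$\kappa_-\ge\frac{d^2}4(2\bar s-1)(1-\bar s).\tag{13}$$

If $\bar s>2/3$, then (11)–(13) give
$$\frac{\kappa_-}{\kappa_+}\ge\frac{4gd}{27(d-1)}.\tag{14}$$
Since $d\ge3$, this is at least $4g/\{3d(d-1)\}$. If $\bar s\le2/3$, the latter bound follows from Theorem 2 and (11). In view of (6),
$$\inf\frac{\kappa_-}{\kappa_+}=\frac{4g}{3d(d-1)}.\tag{15}$$

*Step 2: comparisons with $\rho$.* We have $\sum_iER_i^2=(d^3-m^3)/12$. Summing (8) over an orthonormal basis of $\mathbf 1^\perp$ yields
$$\rho\ge\frac{\operatorname{tr}\mathbf Q}{d-1}\ge\frac{d^2}{12}(1-\bar s^3).$$
The ratio $(1-s_*^2)/(1-\bar s^3)$ is at most $8/7$ for $\bar s\le1/2$. By (12), it is at most $9/7$ otherwise. So (11) gives
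$$\kappa_+/\rho\le4/g.\tag{16}$$

For an upper bound on $\rho$, define linear maps $L,K:\mathbb R^d\to\bigoplus_iL^2(F_i)$ by
$$(L\mathbf a)_i=a_iR_i,\qquad(K\mathbf a)_i=\sum_ja_j\{F_j^\pm(T_i)-EF_j^\pm(T_i)\}.$$
Then $\mathbf Q=(L-K)^*(L-K)$. The operator norm of $L$ and the Hilbert–Schmidt norm of $K$ are both at most $d/2$. In the Frobenius norm, therefore, $\|\mathbf Q-L^*L\|_F\le d^2$. By Jensen's inequality,
$$\|L^*L\|_F^2=\sum_i(ER_i^2)^2\le\sum_iER_i^4\le\int_{-d/2}^{d/2}t^4\,\mathrm dt=\frac{d^5}{80}.$$
Thus $\rho\le(1+o(1))\,d^2/(g\sqrt{80})$, uniformly over $\mathcal M_d(g)$.

If $\bar s\le2/3$, then $\kappa_-\ge1/3$ by Theorem 2. Otherwise, $\kappa_-/\rho\ge4g/27$ by (14). The eigenvalues (6) have $\kappa_-=1/3$ and $\rho\sim d^2/(g\sqrt{80})$. Hence
$$\inf\frac{\kappa_-}\rho\sim\frac{4\sqrt5\,g}{3d^2}\qquad(d\to\infty).\tag{17}$$

*Step 3: the limiting power functions.* Multiplying $\boldsymbol\mu$ by $\sqrt d$, we may work with $\boldsymbol\Sigma$ in place of $\mathbf V$. Let $\mathbf Z\sim N(\mathbf 0,\boldsymbol\Sigma)$, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbf Z\|^2$.

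By contiguity, $\hat{\mathbf V}_N$ and the bootstrap critical value have the same limits under (4) as under the null model. The asymptotic power of the ANOVA-type test is therefore
$$P(\|\mathbf Z+\sqrt\nu\,\boldsymbol\mu\|^2>q_\alpha).$$
The power of the Wald-type test has the same form, with the identity covariance matrix on $\mathbb R^{d-1}$ and squared shift $\nu\,\boldsymbol\mu'\boldsymbol\Sigma^+\boldsymbol\mu$. Both functions are continuous in $\nu$ and, by Anderson's inequality, non-decreasing.

*Step 4: part a).* Stochastically, $\kappa_+\chi_1^2\le\|\mathbf Z\|^2\le\kappa_+\chi^2_{d-1}$. Hence $q_\alpha\sim2\kappa_+\log(1/\alpha)$ as $\alpha\downarrow0$. Since $\|\mathbf Z+\sqrt\nu\boldsymbol\mu\|$ differs from $\sqrt\nu\|\boldsymbol\mu\|$ by at most $\|\mathbf Z\|$, we obtain
$$\nu_F\sim\frac{2\kappa_+\log(1/\alpha)}{\|\boldsymbol\mu\|^2},\qquad\text{and likewise}\qquad\nu_W\sim\nu_*\sim\frac{2\log(1/\alpha)}{\boldsymbol\mu'\boldsymbol\Sigma^+\boldsymbol\mu}.$$
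The limiting efficiency is $\|\boldsymbol\mu\|^2/(\kappa_+\boldsymbol\mu'\boldsymbol\Sigma^+\boldsymbol\mu)$. Its minimum over $\boldsymbol\mu$ is $\kappa_-/\kappa_+$, so (15) proves a).

*Step 5: part b).* Take any sequence of models and shifts with $d\to\infty$. By (16) and Lyapunov's theorem,
$$\frac{\|\mathbf Z\|^2-\operatorname{tr}\boldsymbol\Sigma}{\rho\sqrt{2d}}\xrightarrow{\ d\ }N(0,1).$$
Let $\nu\|\boldsymbol\mu\|^2=c\rho\sqrt{2d}$ for a fixed $c>0$. The variance of $\sqrt\nu\,\boldsymbol\mu'\mathbf Z$ is then $O(\rho^2\sqrt d)$, so this term is negligible on the scale $\rho\sqrt{2d}$. The power thus tends to $\Phi(c-z_{1-\alpha})$. By monotonicity,
$$\nu_F\sim\frac{(z_{1-\alpha}+z_\beta)\rho\sqrt{2d}}{\|\boldsymbol\mu\|^2},\qquad\text{and likewise}\qquad\nu_W\sim\frac{(z_{1-\alpha}+z_\beta)\sqrt{2d}}{\boldsymbol\mu'\boldsymbol\Sigma^+\boldsymbol\mu}.$$
As the sequence was arbitrary, $\operatorname{eff}_{\alpha,\beta}\sim\|\boldsymbol\mu\|^2/(\rho\,\boldsymbol\mu'\boldsymbol\Sigma^+\boldsymbol\mu)$ uniformly. As $\boldsymbol\mu$ varies, this ratio ranges over $[\kappa_-/\rho,\kappa_+/\rho]$. Now (16) and (17) prove b). ∎

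### Proof of Theorem 4

*Step 1: the design.* Call the five levels of the first factor rows. All cells are supported on disjoint unit intervals, and $\tau$ lies beyond all of them. A *simple* cell is uniform on one interval. A *split* cell is a mixture of the uniform distributions on two intervals.

We start with the following intervals, listed from left to right:
$$\mathsf X\ 2\ 2\ 2\ \mathsf Y\ \mathsf X\ 4\ \mathsf U\ 1\ 4\ 4\ 4\ \mathsf Y\ \mathsf U\quad\mathsf V\ 1\ 1\ 4\ 4\ 4\ 4\ 4\ 4\ 3\ \mathsf V.$$
Each digit stands for a separate simple cell in that row. The split cells $\mathsf X,\mathsf Y,\mathsf U,\mathsf V$ belong to rows $1,3,5,5$. Let $x,u,v$ be the masses of the right intervals of $\mathsf X,\mathsf U,\mathsf V$, and let $y$ be the mass of the left interval of $\mathsf Y$. Append simple cells on the right until each row has ten cells.

Let $B_k$ be the sum of $P(T_i>T_j)$ over all cells $i$ in row $k$ and all cells $j\ne i$. The first factor has no main effect if and only if $B_1=\dots=B_5$. The sum of the $B_k$ does not depend on $\boldsymbol\vartheta=(x,y,u,v)$. Counting pairs shows that, up to additive integer constants,
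$$\begin{aligned}B_1&=3x+xy+y-u-2v,&B_2&=-3x,\\B_4&=4y-3u-6v,&B_5&=y+(5-y)u+9v.\end{aligned}\tag{18}$$
Choose $\boldsymbol\vartheta_0=(\frac13,\frac12,\frac23,\frac12)$. The four expressions then equal $0,-1,-3,8$. Hence all five $B_k$ are integers, and their sum $\binom{50}2$ is divisible by five.

For an ordering $k_1,\dots,k_5$ of the rows, append on the right the ten simple cells
$$k_1\ k_2\ k_3\ k_4\ k_5\ k_5\ k_4\ k_3\ k_1\ k_2.$$
Apart from a common increment to all $B_k$, this lowers $B_{k_1}$ by one and raises $B_{k_2}$ by one. Finitely many such blocks make all $B_k$ equal. We obtain a $5\times b$ design in which the null hypothesis holds at $\boldsymbol\vartheta_0$ and (18) remains valid.

*Step 2: the statistic.* The combinations $-B_2/3$, $3B_1+3B_2-B_4$, $2B_5+3B_4$ and $B_4$ form an invertible linear transformation of $(B_1,B_2,B_4,B_5)$. Centred at $\boldsymbol\vartheta_0$, they equal
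$$\boldsymbol\xi(\boldsymbol\vartheta)=\big(x-\tfrac13,\ \ (3x-1)y,\ \ (2y-1)(7-u),\ \ 4y-3u-6v+3\big)'.$$
The estimator $\hat{\mathbf p}$ depends on the data only through the four empirical proportions $\hat{\boldsymbol\vartheta}$. Thus $\mathbf C\hat{\mathbf p}=\mathbf K\boldsymbol\xi(\hat{\boldsymbol\vartheta})$ for a fixed matrix $\mathbf K$ of full column rank.

Without censoring, the Greenwood estimator is the empirical covariance function. Hence $d\,\mathbf a'\hat{\mathbf V}_N\mathbf a$ is the sum over the cells of the empirical variances of $\hat\psi_i=\sum_{j\ne i}(a_i-a_j)\hat F_j^\pm$. This function is constant on each interval of cell $i$, so simple cells contribute nothing.

Moreover, $\mathbf a'\hat{\mathbf p}$ equals $d^{-1}\int\hat\psi_i\,\mathrm d\hat F_i$ plus terms that do not involve $\hat F_i$. For a split cell, the two values of $\hat\psi_i$ therefore differ, up to sign, by $d$ times the derivative of $\mathbf a'\hat{\mathbf p}$ with respect to that cell's proportion. Consequently,
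$$\mathbf C\hat{\mathbf V}_N\mathbf C'=d\,\mathbf K\mathbf J\mathbf D\mathbf J'\mathbf K',$$
where $\mathbf D=\operatorname{diag}\big(\hat\vartheta_k(1-\hat\vartheta_k)\big)$ and $\mathbf J$ is the Jacobian of $\boldsymbol\xi$ at $\hat{\boldsymbol\vartheta}$:
$$\mathbf J=\begin{pmatrix}1&0&0&0\\3\hat y&3\hat x-1&0&0\\0&2(7-\hat u)&1-2\hat y&0\\0&4&-3&-6\end{pmatrix}.$$
The same formula at $\boldsymbol\vartheta_0$ shows that $\mathbf C\mathbf V\mathbf C'\ne\mathbf 0$, that is, $\operatorname{tr}(\mathbf T\mathbf V)>0$.

With probability tending to one, $\hat x\ne1/3$, $\hat y\ne1/2$ and all four proportions lie in $(0,1)$. On this event, $\mathbf J$ and $\mathbf D$ are invertible, and
$$W_N=n\,\boldsymbol\zeta'\mathbf D^{-1}\boldsymbol\zeta,\qquad\boldsymbol\zeta=\mathbf J^{-1}\boldsymbol\xi(\hat{\boldsymbol\vartheta}).$$
Forward substitution gives $\zeta_1=\hat x-\frac13$, $\zeta_2=0$ and $\zeta_3=\hat u-7$. Hence
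$$W_N\ge n\,\frac{(7-\hat u)^2}{\hat u(1-\hat u)}\ge144\,n.\qquad∎$$
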